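# Exact oracle complexity of convex minimization with Majorize-Minimize metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Variable Metric Forward-Backward (VMFB) algorithm minimizes the sum of a differentiable function $F$ and a convex function by means of quadratic majorants of $F$ whose curvature changes from point to point. We ask how much can be gained by combining such metrics with momentum or memory. We assume that $F$ is convex and that a Łojasiewicz-type growth condition holds in the majorant metric, and we put no restriction on the dimension. We then determine exactly the smallest worst-case error achievable with $k$ evaluations of $F$, its gradient and the metric at feasible points.

If the majorants are only required to hold on the domain of the objective, plain VMFB is optimal among all deterministic and randomized methods, for every $k$ and with the exact constant. If they hold on the whole space, the optimal error is the value of an explicit convex program in $k$ variables. It is attained by a new algorithm with long memory, which asymptotically gains a logarithmic factor. For example, when every feasible point lies within distance $D$ of a given solution in its own metric, the two optimal errors are asymptotic to $2D^2/k$ and $2D^2/(k\log k)$, whereas a fixed metric allows $O(D^2/k^2)$. Up to a constant, the second lower bound persists for box constraints and diagonal metrics.

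## 1 Introduction

This work concerns the problem

$$\text{Find}\quad \hat x\in\operatorname{Argmin} G,\qquad G=F+R, \tag{1}$$

where $F:\mathbb R^N\to\mathbb R$ is convex and differentiable, and $R:\mathbb R^N\to(-\infty,+\infty]$ is proper, lower semicontinuous and convex. Write $\|x\|_U^2=x^\top Ux$ for a symmetric positive definite matrix $U$. The Majorize-Minimize (MM) approach associates with each $x\in\operatorname{dom}R$ such a matrix $A(x)$, chosen so that

$$Q(y,x)=F(x)+(y-x)^\top\nabla F(x)+\tfrac12\|y-x\|_{A(x)}^2$$

lies above $F(y)$. With unit step size and no relaxation, the VMFB algorithm of Chouzenoux, Pesquet and Repetti [1] reads

$$\begin{array}{l}x_0\in\operatorname{dom}R\\ \text{For }j=0,1,\ldots\\ \left\lfloor\ x_{j+1}=\underset{y\in\mathbb R^N}{\operatorname{argmin}}\ Q(y,x_j)+R(y).\right.\end{array} \tag{2}$$

A distinctive feature of [1] is that consecutive metrics need not be related, in contrast with [2]. This freedom lets $A(x)$ be much smaller than the Lipschitz constant of $\nabla F$.

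The authors of [1] distinguish two ways of speeding up forward-backward iterations: changing the metric, and reusing past iterates as FISTA does [3]. In their experiments the first outperforms the second. This raises the question of whether the two gains can be multiplied.

In a fixed metric, momentum improves the rate $1/k$ to $1/k^2$ [3, 4], and restarts give the corresponding improvement under growth conditions [5]. Accelerated variable metric schemes exist when the variations of the metric are summable [6]. Accelerated MM schemes also exist, with bounds expressed through a global Lipschitz constant [7]. Each of these results gives up one of the advantages of MM metrics. MM algorithms with memory are also used in practice [8].

The lower bounds that we know of do not answer the question. Guzmán and Nemirovski [9] rule out acceleration on a box for *local* oracles, but $A(x)$ certifies an inequality on the entire domain. Acceleration is also impossible under relative smoothness [10, 11] and under a quadratic upper bound at the solution only [12]. In those models no quadratic majorant is supplied at the query point.

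We answer the question exactly in the dimension-free oracle model. Suppose that $G(x_0)-G(\hat x)\le1$ and that, on $\operatorname{dom}R$,

$$\|x-\hat x\|_{A(x)}^2\le\kappa\,\big(G(x)-G(\hat x)\big)^\alpha,\qquad \kappa>2,\quad\alpha\in[0,1].$$

For all $k$, $\kappa$ and $\alpha$, we compute the minimax error after $k$ oracle calls and give an algorithm attaining it (Theorem 3.1). The answer depends on where the majorants are valid. The two extreme values of $\alpha$ give the following errors.

| | $\alpha=0$, $k\to+\infty$ | $\alpha=1$ |
|---|---|---|
| Fixed metric (known) | $O(\kappa/k^2)$ | $O\big(\exp(-ck/\sqrt\kappa)\big)$ |
| Majorants on $\operatorname{dom}R$ | $\sim2\kappa/k$ | $\big(1-\frac1{2\kappa}\big)^k$ |
| Majorants on $\mathbb R^N$ | $\sim2\kappa/(k\log k)$ | $\exp\big(-(1+o(1))\frac{k\log\kappa}{2\kappa}\big)$ |

The last entry holds as $\kappa\to+\infty$ with $k\ge\kappa$. The second row is attained by Algorithm (2). Hence, under the majorization assumption of [1], no use of memory improves its worst case at all. The third row is attained by a new algorithm.

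Section 2 states the assumptions and presents this algorithm. Section 3 proves matching upper and lower bounds. Section 4 treats box constraints with diagonal metrics, and also takes the largest eigenvalue of the metrics into account.

## 2 Proposed optimization method

### 2.1 Background and assumptions

The Euclidean norm is denoted by $\|\cdot\|$, the indicator function of a set $C$ by $\iota_C$, and the $n$-th harmonic number by $H_n$.

**Assumption 2.1.** *$R$ is proper, lower semicontinuous and convex. $F$ is convex with a Lipschitz gradient. $G$ has a minimizer $\hat x$.*

We set $\Delta(x)=G(x)-G(\hat x)$.

**Assumption 2.2.** *There exist $\underline\nu,\overline\nu\in(0,+\infty)$ such that $\underline\nu\,\mathrm I_N\preceq A(x)\preceq\overline\nu\,\mathrm I_N$ on $\operatorname{dom}R$. Moreover, one of the following holds.*

- **(dom)** *$F(y)\le Q(y,x)$ for every $x\in\operatorname{dom}R$ and $y\in\operatorname{dom}R$.*
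- **(all)** *$F(y)\le Q(y,x)$ for every $x\in\operatorname{dom}R$ and $y\in\mathbb R^N$.*

Fix $\kappa>2$ and $\alpha\in[0,1]$, and let $\omega(t)=\kappa t^\alpha$, with $0^0=1$. This function is concave and nondecreasing, and $\omega(t)>2t$ on $(0,1]$.

**Assumption 2.3.** *$\Delta(x_0)\le1$ and*

$$(\forall x\in\operatorname{dom}R)\qquad\|x-\hat x\|_{A(x)}^2\le\omega(\Delta(x)).$$

**Remark 2.1.**

(i) Case (dom) is the majorization condition of [1, Assumption 2.3]. Case (all) is satisfied, for instance, by half-quadratic majorants [13].

(ii) The bound on $\Delta(x_0)$ is a normalization, since $G$ and $A$ can be multiplied by the same constant.

(iii) For $\alpha=0$, Assumption 2.3 bounds the distance to $\hat x$. In general, if $t\in\partial G(x)$ and $\Delta(x)>0$, then $\Delta(x)\le t^\top(x-\hat x)$ gives $\|t\|_{A(x)^{-1}}\ge\kappa^{-1/2}\Delta(x)^{1-\alpha/2}$. This is a Łojasiewicz inequality in the MM metric.

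**Definition 2.1.** *A $k$-step method knows $N$, $R$, $x_0$, $\kappa$ and $\alpha$. It queries $k$ points of $\operatorname{dom}R$, receives $(F(x),\nabla F(x),A(x))$ at each query $x$, and outputs a point of $\operatorname{dom}R$. It may be adaptive and randomized, and its computations are free.*

*The minimax error is the infimum, over $k$-step methods, of the supremum of the expected value of $\Delta$ at the output. The supremum is over all dimensions and all problems satisfying Assumptions 2.1–2.3. According to the case of Assumption 2.2, this error is denoted by $E_k^{\rm dom}$ or $E_k^{\rm all}$.*

### 2.2 Error sequences

For $f>e_1>\dots>e_n>0$, define

$$\Lambda^{\rm dom}(f;e_1,\dots,e_n)=\min\Big\{a_0\ \Big|\ a_0>0,\ \frac{f^2}{a_0}\le2(f-e_i)\ \ \forall i\Big\}=\frac{f^2}{2(f-e_1)},$$

$$\Lambda^{\rm all}(f;e_1,\dots,e_n)=\min\Big\{a_0+\sum_{i=1}^na_i\ \Big|\ a_0,\dots,a_n>0,\ \frac{f^2}{a_0}+\frac{e_i^2}{a_i}\le2(f-e_i)\ \ \forall i\Big\}.$$

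In the lower bound, $\Lambda$ will measure the curvature needed to conceal affine pieces of heights $e_1,\dots,e_n$ from a query of value $f$. Statements without a superscript apply to both cases.

**Lemma 2.1.** *Let $P=f^2/(2(f-e_1))$ and $S=\sum_{i=1}^ne_i^2/(2(f-e_i))$.*

(i) *$\Lambda$ is jointly convex and continuous. It is nondecreasing in each $e_i$ and strictly increasing in $e_1$. It does not increase when some, but not all, of the $e_i$ are deleted.*

(ii) *$P+S\le\Lambda^{\rm all}\le(\sqrt P+\sqrt S)^2$.*

(iii) *The minimum defining $\Lambda^{\rm all}$ is attained. At a minimizer, $c_0=a_0/f$ and $c_i=a_i/e_i$ satisfy*

$$c_0^2=\sum_{i=1}^nc_i^2,\qquad\Lambda^{\rm all}=c_0f+\sum_{i=1}^nc_ie_i=2\sum_{i=1}^nc_i^2(f-e_i). \tag{3}$$

*Proof.* The constraints are jointly convex in $(f,e,a)$. Hence $\Lambda$ is convex, and thus continuous on its open domain. Eliminating $a_1,\dots,a_n$ gives

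$$\Lambda^{\rm all}=\min_{a_0>P}\ \Big(a_0+\sum_{i=1}^n\frac{e_i^2}{2(f-e_i)-f^2/a_0}\Big).$$

The minimized function tends to $+\infty$ at both ends of $(P,+\infty)$, so the minimum is attained. The rest of (i) and the lower bound in (ii) can be read from this formula.

For the upper bound in (ii), take $a_0=P/s$ and $a_i=e_i^2/(2(1-s)(f-e_i))$, with $s=\sqrt P/(\sqrt P+\sqrt S)$.

Stationarity in $a_0$ gives $c_0^2=\sum_{i\ge1}c_i^2$. The constraints are tight, that is, $f/c_0+e_i/c_i=2(f-e_i)$. Multiplying by $c_i^2$ and summing over $i$ yields (3). □

**Definition 2.2.** *Let $1\ge e_0>\dots>e_k>0$, and set $\Lambda_j(e)=\Lambda(e_j;e_{j+1},\dots,e_k)$ for $j<k$. The sequence $e$ is*

- *a lower sequence if $\Lambda_j(e)\le\omega(e_j)$ for every $j<k$;*
- *an upper sequence if $e_0=1$ and $\Lambda_j(e)\ge\omega(e_j)$ for every $j<k$;*
- *balanced if it is both.*

Each function $e\mapsto\Lambda_j(e)-\omega(e_j)$ is convex. The lower sequences therefore form a convex set.

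**Lemma 2.2.**

(i) *There is a lower sequence with $e_0=1$ for which all $k$ inequalities are strict.*

(ii) *If $e$ is a lower sequence, $m<k$ and $f\in[e_m,e_0]$, then $\Lambda(f;e_{m+1},\dots,e_k)\le\omega(f)$.*

(iii) *A balanced sequence exists.*

*Proof.* (i) Let $e_j=\xi^j$. By Lemma 2.1(ii), $\Lambda_j(e)/e_j\to1/2$ as $\xi\to0$, whereas $\omega(e_j)/e_j>2$.

(ii) The function $f\mapsto\Lambda(f;e_{m+1},\dots,e_k)-\omega(f)$ is convex and nonpositive at $e_m$. At $e_0$ it is at most $\Lambda_0(e)-\omega(e_0)\le0$, by Lemma 2.1(i).

(iii) Take $\xi$ as in (i), and consider the lower sequences with $e_0=1$ and $e_k\ge\xi^k$. They satisfy $e_j-e_{j+1}\ge e_j^2/(2\kappa)$, so they form a nonempty compact set. Choose one that maximizes $e_k$, and suppose that its $j$-th inequality is strict.

If $j\ge1$, a small decrease of $e_j$ keeps this inequality strict, makes inequality $j-1$ strict, and preserves the others. By repetition, we may assume that inequalities $0,\dots,j$ are all strict.

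A small increase of $e_{j+1}$ then keeps them strict. If $j+1<k$, it also makes inequality $j+1$ strict. Indeed, the convex function in (ii), with $m=j+1$, is nonpositive at the old value of $e_{j+1}$ and negative at $e_0$. Continuing in this way, we eventually increase $e_k$, a contradiction. □

In case (dom), the balanced sequence is given by

$$e_0=1,\qquad e_{j+1}=e_j-\frac{e_j^{2-\alpha}}{2\kappa}. \tag{4}$$

### 2.3 Optimized Variable Metric Forward-Backward algorithm

Let $e$ be an upper sequence for $\Lambda^{\rm all}$. For $j<k$, let $c_{j,j},c_{j,j+1},\dots,c_{j,k}$ be the coefficients that Lemma 2.1(iii) associates with $\Lambda_j(e)$, where $c_{j,j}$ multiplies $e_j$. By (3), we have $2c_{j,j}^2e_j>\Lambda_j(e)\ge\omega(e_j)>2e_j$. Hence $c_{j,j}>1$, and

$$d_j=c_{j,j}^2-c_{j,j}+\tfrac12\omega'(e_j)>0.$$

Set $p_0=0$, $b_0=1$ and, for $i=1,\dots,k$,

$$p_i=\sum_{j<i}b_jc_{j,i},\qquad w_i=p_i+\sum_{j<i}b_jc_{j,i}^2,\qquad b_i=w_i/d_i\quad(\text{if }i<k). \tag{5}$$

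These numbers depend only on $e$, $\kappa$ and $\alpha$. Write $g_j=\nabla F(x_j)$, $A_j=A(x_j)$, and

$$L_j(z)=F(x_j)+(z-x_j)^\top g_j+R(z),$$

$$\Psi_i(z)=\sum_{j=0}^i\Big((p_j+b_jc_{j,j})L_j(z)+\frac{b_j}2\|z-x_j\|_{A_j}^2\Big).$$

The proposed algorithm is

$$\begin{array}{l}x_0\in\operatorname{dom}R\\ \text{For }i=0,\dots,k-1\\ \left\lfloor\begin{array}{l}
y_i=\underset{y}{\operatorname{argmin}}\ Q(y,x_i)+R(y),\\
h_i=g_i+A_i(y_i-x_i),\\
z_{i+1}=\underset{z}{\operatorname{argmin}}\ \Psi_i(z)+\sum_{j=0}^ib_jc_{j,i+1}\big(z^\top h_j+R(z)\big),\\
x_{i+1}=w_{i+1}^{-1}\Big(p_{i+1}z_{i+1}+\sum_{j=0}^ib_jc_{j,i+1}^2\,y_j\Big).
\end{array}\right.\end{array} \tag{6}$$

**Remark 2.2.** Each iteration uses one oracle call and two proximity operators. The first is the VMFB step. The second is taken in the metric $\sum_{j\le i}b_jA_j$, which is diagonal when the $A_j$ are. All iterates belong to $\operatorname{dom}R$, since $x_{i+1}$ is a convex combination of $z_{i+1},y_0,\dots,y_i$. The horizon $k$ is fixed in advance, and all past pairs $(y_j,h_j)$ are stored.

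## 3 Complexity analysis

### 3.1 Descent properties

Throughout this subsection we normalize $G(\hat x)=0$, so that $\Delta=G$. For $x_j\in\operatorname{dom}R$, let $y_j$ and $h_j$ be as in (6), and set $v_j=Q(y_j,x_j)+R(y_j)$. Convexity gives $L_j\le G$, and majorization gives $G(y_j)\le v_j$.

**Lemma 3.1.** *For every $c\ge1$ and $z\in\operatorname{dom}R$,*

$$c^2v_j-(c^2-c)G(x_j)\le cL_j(z)+\tfrac12\|z-x_j\|_{A_j}^2.$$

*Proof.* The number $v_j$ is the minimum of $L_j+\frac12\|\cdot-x_j\|_{A_j}^2$. Evaluate this function at $x_j+(z-x_j)/c$, and use the convexity of $L_j$ together with $L_j(x_j)=G(x_j)$. □

The next inequality is the only place where the upper bound uses majorization outside $\operatorname{dom}R$. It controls any gradient $g_i$ in any earlier metric $A_j$.

**Lemma 3.2.** *In case (all), for all $x_i,x_j\in\operatorname{dom}R$, $c>0$ and $u\in\mathbb R^N$,*

$$c^2\big(L_i(y_j)-v_j\big)\le c\,u^\top(g_i-h_j)+\tfrac12\|u\|_{A_j}^2.$$

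*Proof.* Let $y=y_j-u/c$. Then

$$F(x_i)+(y-x_i)^\top g_i\le F(y)\le Q(y,x_j)=Q(y_j,x_j)-\frac{u^\top h_j}c+\frac{\|u\|_{A_j}^2}{2c^2}.$$

Add $R(y_j)$ to both ends and multiply by $c^2$. □

**Proposition 3.1.** *Suppose that Assumptions 2.1–2.3 hold, and let $e$ be an upper sequence for the corresponding case. Then $\Delta(x_k)\le e_k$ for Algorithm (2) in case (dom), and for Algorithm (6) in case (all).*

*Proof.* Write $\Delta_j=\Delta(x_j)$.

*Case (dom).* This is the classical argument of [14, 7]. Assume that $\Delta_j\le e_j$, which holds for $j=0$. Lemma 3.1 with $z=\hat x$ and $c=\omega(e_j)/e_j$ gives

$$\Delta_{j+1}\le\Big(1-\frac1c\Big)e_j+\frac{\omega(e_j)}{2c^2}=e_j-\frac{e_j^2}{2\omega(e_j)}\le e_{j+1}.$$

*Case (all).* All infima below are taken over $\operatorname{dom}R$. Let $1\le i\le k$. The function minimized by $z_i$ is strongly convex in the metric $\sum_{j<i}b_jA_j$. Up to a constant, it equals

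$$\Psi_{i-1}(z)+p_iL_i(z)-\sum_{j<i}b_jc_{j,i}\,z^\top(g_i-h_j).$$

Hence, for $z\in\operatorname{dom}R$,

$$\begin{aligned}\Psi_{i-1}(z)+p_iL_i(z)\ge{}&\Psi_{i-1}(z_i)+p_iL_i(z_i)\\&+\sum_{j<i}b_j\Big(c_{j,i}(z-z_i)^\top(g_i-h_j)+\tfrac12\|z-z_i\|_{A_j}^2\Big).\end{aligned}$$

By Lemma 3.2, the last sum is at least $\sum_{j<i}b_jc_{j,i}^2(L_i(y_j)-v_j)$. By the convexity of $L_i$ and the definition of $x_i$,

$$p_iL_i(z_i)+\sum_{j<i}b_jc_{j,i}^2L_i(y_j)\ge w_iL_i(x_i)=w_i\Delta_i.$$

Therefore

$$\inf(\Psi_{i-1}+p_iL_i)\ge\inf\Psi_{i-1}+w_i\Delta_i-\sum_{j<i}b_jc_{j,i}^2v_j. \tag{7}$$

With $\Psi_{-1}=0$, Lemma 3.1 also gives, for $0\le i<k$,

$$\inf\Psi_i\ge\inf(\Psi_{i-1}+p_iL_i)+b_i\big(c_{i,i}^2v_i-(c_{i,i}^2-c_{i,i})\Delta_i\big). \tag{8}$$

Add up (7) and (8) over $i$. The terms in $v_j$ cancel, because $c_{j,j}^2=\sum_{i>j}c_{j,i}^2$. Since $L_j(\hat x)\le0$ for every $j$, Assumption 2.3 yields

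$$\Phi(\Delta_0,\dots,\Delta_k)\le\Psi_{k-1}(\hat x)+p_kL_k(\hat x)\le\frac12\sum_{j<k}b_j\,\omega(\Delta_j), \tag{9}$$

where $\Phi$ is the linear form

$$\Phi(t_0,\dots,t_k)=\sum_{i=1}^kw_it_i-\sum_{j<k}b_j(c_{j,j}^2-c_{j,j})t_j.$$

On the other hand, (5) and (3) give

$$\begin{aligned}\Phi(e)&=\sum_{j<k}b_j\Big(c_{j,j}e_j+\sum_{i>j}c_{j,i}e_i-\sum_{i>j}c_{j,i}^2(e_j-e_i)\Big)\\&=\frac12\sum_{j<k}b_j\Lambda_j(e)\ \ge\ \frac12\sum_{j<k}b_j\,\omega(e_j).\end{aligned}$$

Subtract this from (9), and use $\omega(\Delta_j)-\omega(e_j)\le\omega'(e_j)(\Delta_j-e_j)$. We obtain

$$\sum_{i=1}^kw_i(\Delta_i-e_i)\le\sum_{j<k}b_jd_j(\Delta_j-e_j).$$

Since $w_i=b_id_i$ for $0<i<k$, this reduces to $w_k(\Delta_k-e_k)\le d_0(\Delta_0-1)\le0$. □

### 3.2 Lower bound

We use a standard concealment argument (compare [15]), in the following form.

**Lemma 3.3.** *Consider a random problem with fixed $R$ and $x_0$, determined by independent finitely valued labels $\sigma_0,\dots,\sigma_k$. Let "$x$ exposes $i$" be a property that depends only on $(x,\sigma_i)$ and has probability at most $\delta$ for each fixed $x\in\operatorname{dom}R$.*

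*Suppose that, whenever $x$ exposes none of $j,\dots,k$, the answer of the oracle at $x$ is determined by $x,j,\sigma_0,\dots,\sigma_j$. Then the output of any $k$-step method exposes $k$ with probability at most $(k+1)^2\delta$.*

*Proof.* Condition on the random choices of the method. Let $\tilde x_0,\dots,\tilde x_{k-1}$ be its queries and $\tilde x_k$ its output. Let $\Omega_j$ be the event that, for every $l\le j$, the point $\tilde x_l$ exposes none of $l,\dots,k$. Let $\Omega_{-1}$ be the sure event.

By induction on $l$, two label vectors in $\Omega_{j-1}$ that share $\sigma_0,\dots,\sigma_{j-1}$ produce the same point $\tilde x_l$ for each $l\le j$. So, on $\Omega_{j-1}$, the point $\tilde x_j$ coincides with a $\operatorname{dom}R$-valued function of $\sigma_0,\dots,\sigma_{j-1}$. This function is independent of $\sigma_j,\dots,\sigma_k$. Thus $\mathbb P(\Omega_{j-1}\setminus\Omega_j)\le(k+1)\delta$, and it remains to sum over $j$. □

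The difficult problems are smoothed maxima of affine functions, as in [16, 9]. For $\eta\in(0,1]$ and $\ell=(\ell_0,\dots,\ell_k)\in\mathbb R^{k+1}$, let

$$\varphi(\ell)=\max\Big\{\pi^\top\ell-\frac\eta2\|\pi\|^2\ \Big|\ \pi\ge0,\ \sum_i\pi_i\le1\Big\}.$$

This function is convex and nondecreasing in each coordinate. Its gradient is the maximizer $\pi$, and is $1/\eta$-Lipschitz. We have $\pi_i=\max\{\ell_i-t,0\}/\eta$ for some $t\ge0$. Setting $\ell^+=\max\{0,\ell_0,\dots,\ell_k\}$ and using $\pi_i\le1$, we get

$$\ell^+-\eta/2\le\varphi(\ell)\le\ell^+,\qquad\pi_i>0\ \Rightarrow\ \ell_i>\ell^+-\eta. \tag{10}$$

**Lemma 3.4.** *Let $\ell\ge0$ be nonzero, and let $f=\varphi(\ell)$, $\pi=\nabla\varphi(\ell)$ and $\rho=\pi^\top\ell$. Then $0<f\le\rho\le\min\{2f,f+\eta/2\}$, and*

$$(\forall\theta\in\mathbb R)\qquad\varphi((1-\theta)\ell)\le f-\theta\rho+\frac{\theta^2\rho^2}{4f}.$$

*Proof.* Clearly $f>0$ and $\rho=f+\eta\|\pi\|^2/2$. By strong concavity, every feasible $\pi'=\pi+u$ satisfies

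$$\pi'^\top\ell-\frac\eta2\|\pi'\|^2\le f-\frac\eta2\|u\|^2.$$

Taking $\pi'=0$ gives $\eta\|\pi\|^2/2\le f$, and the bounds on $\rho$ follow.

If $\theta\ge1$, the left side of the claimed inequality is $0$, and the right side is $(2f-\theta\rho)^2/(4f)$. If $\theta<1$, then

$$\begin{aligned}(1-\theta)\pi'^\top\ell-\frac\eta2\|\pi'\|^2&\le(1-\theta)\Big(f-\frac\eta2\|u\|^2\Big)-\frac{\theta\eta}2\|\pi+u\|^2\\&=f-\theta\rho-\frac\eta2\|u\|^2-\theta\eta\,\pi^\top u\ \le\ f-\theta\rho+\frac{\theta^2\eta}2\|\pi\|^2.\end{aligned}$$

Finally, $\rho^2\ge2f\eta\|\pi\|^2$ by the arithmetic-geometric mean inequality. □

**Proposition 3.2.** *In either case, every lower sequence satisfies $e_k\le E_k$.*

*Proof.* We may replace $e$ by an arbitrarily close convex combination of $e$ and the sequence of Lemma 2.2(i). All its inequalities are then strict. Choose $s\in(0,1)$ so small that $\tilde\omega=(1+s)^{-6}\omega$ satisfies $\Lambda_j(e)\le\tilde\omega(e_j)$ for $j<k$, and $\tilde\omega(t)\ge2t$ on $[0,1]$. Lemma 2.2(ii) holds with $\tilde\omega$ in place of $\omega$.

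The parameters $\varepsilon\in(0,s)$ and $\eta$ will be small, depending only on $e$ and $s$. In particular, we require $e_m(1-\varepsilon)-\eta\ge e_{m+1}$ for every $m<k$.

*Step 1: the problem.* Let $N=(k+1)n$, and write $x=(x^{(i,l)})_{0\le i\le k,\,1\le l\le n}$. Take $x_0=0$ and $R=\iota_C$, where

$$C=\Big\{x\ge0\ \Big|\ \sum_lx^{(i,l)}\le1\ \text{ for every }i\Big\}.$$

Draw $\sigma_0,\dots,\sigma_k$ independently and uniformly in $\{1,\dots,n\}$, and set

$$u_i(x)=x^{(i,\sigma_i)},\qquad\ell_i(x)=e_i(1-u_i(x)),\qquad F(x)=\varphi(\ell(x)).$$

We have $0\le F\le e_0\le1$ on $C$. The point $\hat x\in C$ with $u_i(\hat x)=1$ for all $i$ satisfies $F(\hat x)=0$. Taking $\pi=\ell(x)/(k+1)$ in the definition of $\varphi$ gives $F(x)\ge\|\ell(x)\|^2/(2(k+1))$ on $C$. Consequently,

$$(\forall x\in C)\qquad\|x-\hat x\|^2\le2\sum_i(1-u_i(x))^2\le4(k+1)e_k^{-2}F(x). \tag{11}$$

Say that $x$ exposes $i$ if $u_i(x)>\varepsilon$. For fixed $x\in C$, this has probability at most $1/(\varepsilon n)$.

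*Step 2: the visible part.* Fix $x\in C$. Let $m\in\{0,\dots,k\}$ be the least index such that $x$ exposes none of $m,\dots,k$, and let $m=k$ if there is no such index. Put

$$\bar\ell(y)=(\ell_0(y),\dots,\ell_m(y),0,\dots,0),\qquad\bar\ell=\bar\ell(x),$$

$$f=\varphi(\bar\ell),\qquad\pi=\nabla\varphi(\bar\ell),\qquad\rho=\pi^\top\bar\ell.$$

In case (all), let $\ell^\circ=\ell(x)$. In case (dom), let $\ell^\circ=(\ell_0(x),\dots,\ell_m(x),e_{m+1},\dots,e_k)$.

If $m<k$, then $\ell_m(x)\ge e_m(1-\varepsilon)\ge e_{m+1}+\eta$. By (10), the maximizers at $\bar\ell$, $\ell(x)$ and $\ell^\circ$ all vanish beyond the index $m$, so they coincide. If $m=k$, these three vectors are equal. In both situations,

$$F(x)=\varphi(\ell^\circ)=f,\qquad\nabla\varphi(\ell^\circ)=\pi,\qquad(y-x)^\top\nabla F(x)=\pi^\top(\bar\ell(y)-\bar\ell). \tag{12}$$

Note also that $\bar\ell=0$ only if $x=\hat x$.

*Step 3: the curvatures.* If $m=k$, set $a_0=\rho^2/(2f)$, or $a_0=0$ if $x=\hat x$. Then $a_0\le2f\le\tilde\omega(f)$.

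If $m<k$, let $f'=\max\{f,e_m\}$. Then $f'\in[e_m,e_0]$ and $0\le f'-f\le\varepsilon+\eta$. For small enough $\varepsilon$ and $\eta$, uniformly in $x$, we have

$$\rho^2\le(1+s)f'^2,\qquad f'\le(1+s)f,\qquad f'-e_i\le(1+s)(f-e_i-\eta)\quad(i>m).$$

Let $(a_0,(a_i)_{i>m})$ be $(1+s)^2$ times the minimizer defining $\Lambda(f';e_{m+1},\dots,e_k)$. In case (dom), every term involving $a_i$ with $i>m$ is to be omitted, here and below. We obtain

$$\frac{\rho^2}{a_0}+\frac{e_i^2}{a_i}\le2(f-e_i-\eta)\quad(i>m),\qquad a_0+\sum_{i>m}a_i\le(1+s)^3\tilde\omega(f). \tag{13}$$

These relations also hold when $m=k$. Moreover, $a_0\ge\rho^2/(2f)$ whenever $x\ne\hat x$.

*Step 4: a partial majorant.* Define $B(v)=\varphi(\ell^\circ+v)-f-\pi^\top v$. This function is convex and satisfies $B(v)\le\|v\|^2/(2\eta)$. Consider vectors of the form

$$v=-\theta\bar\ell+(0,\dots,0,e_{m+1}r_{m+1},\dots,e_kr_k), \tag{14}$$

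with $\theta$ and the $r_i$ real, and with $r=0$ in case (dom). We claim that

$$B(v)\le\frac12\Big(a_0\theta^2+\sum_{i>m}a_ir_i^2\Big). \tag{15}$$

We may assume $x\ne\hat x$, since otherwise $v=0$. Note that $\pi^\top v=-\theta\rho$.

If the maximizer at $\ell^\circ+v$ vanishes beyond $m$, then $\varphi(\ell^\circ+v)\le\varphi((1-\theta)\bar\ell)$, and (15) follows from Lemma 3.4.

Otherwise, (10) gives $\varphi(\ell^\circ+v)\le e_i+e_ir_i+\eta$ for some $i>m$. Then

$$B(v)\le\theta\rho+e_ir_i-(f-e_i-\eta)\le\tfrac12(a_0\theta^2+a_ir_i^2),$$

by Young's inequality and (13).

*Step 5: the metric.* For $y\in\mathbb R^N$, write

$$\bar\ell(y)-\bar\ell=-\theta\bar\ell+\tau,\qquad\tau\perp\bar\ell,$$

with $\theta=0$ if $\bar\ell=0$. Both $\theta$ and $\tau$ are linear in $y-x$. In case (all), let $r_i=u_i(x)-u_i(y)$. Define $v$ by (14).

In case (all), we have $\ell(y)=\ell^\circ+v+\tau$. In case (dom), we have $\ell(y)\le\ell^\circ+v+\tau$ for $y\in C$, because $u_i(y)\ge0$. For the relevant points $y$, relations (12) and (15) and the convexity of $B$ therefore give

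$$\begin{aligned}F(y)-F(x)-(y-x)^\top\nabla F(x)&\le B(v+\tau)\\&\le\frac1{1+s}B\big((1+s)v\big)+\frac s{1+s}B\Big(\frac{1+s}s\tau\Big)\\&\le\frac{1+s}2\Big(a_0\theta^2+\sum_{i>m}a_ir_i^2+\frac{\|\tau\|^2}{s\eta}\Big).\end{aligned}$$

Since $x$ does not expose any $i>m$, we have $r_i^2\le q_i$, where

$$q_i=\sum_{l\,:\,x^{(i,l)}\le\varepsilon}\big(y^{(i,l)}-x^{(i,l)}\big)^2.$$

The quantity $q_i$ does not involve $\sigma_i$. We define $A(x)$ through its quadratic form:

$$\|y-x\|_{A(x)}^2=(1+s)\Big(a_0\theta^2+\sum_{i>m}a_iq_i+\frac{\|\tau\|^2}{s\eta}\Big)+\underline\nu\|y-x\|^2,\qquad\underline\nu=\frac{s\,e_k^2}{4(k+1)(1+s)}.$$

The required majorization then holds.

The matrices $A(x)$ are bounded. Indeed, the coefficients $a_0$ and $a_i$ are at most $\kappa$, so it suffices to bound $a_0/\|\bar\ell\|^2$. If $m<k$, then $\|\bar\ell\|\ge e_k$. If $m=k$, then $a_0\le2f\le\|\bar\ell\|^2/\eta$. Thus Assumption 2.2 holds.

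For $y=\hat x\ne x$, we have $\theta=1$, $\tau=0$ and $q_i\le1+\varepsilon\le1+s$. By (13) and (11),

$$\|\hat x-x\|_{A(x)}^2\le(1+s)^5\tilde\omega(f)+\frac s{1+s}f\le\omega(f).$$

Thus Assumption 2.3 holds.

*Step 6: conclusion.* By construction, the answer at $x$ is determined by $x$, $m$ and $\sigma_0,\dots,\sigma_m$. If $x$ exposes none of $j,\dots,k$, then $m\le j$, and $m$ is determined by $x,j,\sigma_0,\dots,\sigma_{j-1}$. So Lemma 3.3 applies.

An output that does not expose $k$ has error at least $e_k(1-\varepsilon)-\eta/2$, by (10). Hence, for every method, some choice of labels gives an expected error of at least

$$\Big(1-\frac{(k+1)^2}{\varepsilon n}\Big)\Big(e_k(1-\varepsilon)-\frac\eta2\Big).$$

Let $n\to+\infty$, and then $\varepsilon,\eta\to0$. □

### 3.3 Complexity result

**Theorem 3.1.** *Let $k\ge1$, $\kappa>2$ and $\alpha\in[0,1]$.*

(i) *$E_k^{\rm dom}=e_k$, where $e$ is given by (4). Algorithm (2) attains this error.*

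(ii) *$E_k^{\rm all}$ is the value of the convex program*

$$\max\Big\{e_k\ \Big|\ 1=e_0>\dots>e_k>0,\quad\Lambda^{\rm all}(e_j;e_{j+1},\dots,e_k)\le\kappa e_j^\alpha\ \ (0\le j<k)\Big\}.$$

*Algorithm (6), run with a balanced sequence, attains this error.*

*Proof.* A balanced sequence $e$ exists by Lemma 2.2(iii). Propositions 3.1 and 3.2 give $e_k\le E_k\le e_k$. By Proposition 3.2, no lower sequence has a larger last term. □

For example, $E_1^{\rm dom}=1-1/(2\kappa)$. For $E_1^{\rm all}$, the balance equation is $(1+e_1)^2=2\kappa(1-e_1)$, which gives $E_1^{\rm all}=\sqrt{\kappa^2+4\kappa}-\kappa-1$. The next result describes large horizons.

**Corollary 3.1.**

(i) *If $\alpha<1$ and $\kappa$ is fixed, then, as $k\to+\infty$,*

$$E_k^{\rm dom}\sim\Big(\frac{2\kappa}{(1-\alpha)k}\Big)^{\frac1{1-\alpha}},\qquad E_k^{\rm all}\sim\Big(\frac{2\kappa}{(1-\alpha)k\log k}\Big)^{\frac1{1-\alpha}}.$$

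(ii) *If $\alpha=1$, then $E_k^{\rm dom}=(1-1/(2\kappa))^k$. As $\kappa\to+\infty$, uniformly in $k\ge\kappa$,*

$$\log E_k^{\rm all}\sim-\frac{k\log\kappa}{2\kappa}.$$

*Proof.* Let $\chi$ solve $\chi'=-\chi^2/(2\omega(\chi))$ with $\chi(0)=1$. Explicitly,

$$\chi(t)=\Big(1+\frac{(1-\alpha)t}{2\kappa}\Big)^{-\frac1{1-\alpha}}\quad(\alpha<1),\qquad\chi(t)=\exp\Big(-\frac t{2\kappa}\Big)\quad(\alpha=1).$$

Take $e_j=\chi(t_j)$ with $0\le t_0<\dots<t_k$. Let $P_j$ and $S_j$ be the quantities of Lemma 2.1 associated with $\Lambda_j(e)$. Since $(1/\chi)'=1/(2\omega(\chi))$ is nondecreasing, we have, for $i>j$,

$$\frac{(e_i/e_j)^{1+\alpha}}{t_i-t_j}\le\frac1{\omega(e_j)}\cdot\frac{e_i^2}{2(e_j-e_i)}\le\frac{e_i/e_j}{t_i-t_j}. \tag{16}$$

We also have

$$\frac1{t_{j+1}-t_j}\le\frac{P_j}{\omega(e_j)}\le\frac1{t_{j+1}-t_j}+\frac{e_j^{1-\alpha}}{2\kappa}. \tag{17}$$

The left inequality follows from the convexity of $\chi$. The right one follows from (16) and the identity $P_j=e_j/2+e_je_{j+1}/(2(e_j-e_{j+1}))$.

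In particular, $\Lambda_j(e)\ge\omega(e_j)$ whenever $t_{j+1}-t_j=1$. Fix $s\in(0,1)$.

(i) In case (dom), $t_j=j$ gives an upper sequence. By (17), $t_j=\sqrt k+(1+s)j$ gives a lower sequence for large $k$.

In case (all), first take $t_j=\sqrt k+jh$ with $h=(1+s)\log k$. Uniformly in $j$, we have $P_j/\omega(e_j)\to0$ and $S_j/\omega(e_j)\le H_k/h\to1/(1+s)$. By Lemma 2.1(ii), this is a lower sequence for large $k$.

Next, let $h=(1-s)\log k$, $J=\lceil k/\log k\rceil$ and $M=\lceil k/(\log k)^3\rceil$. Set $t_0=0$. Let $t_{j+1}-t_j$ equal $h$ for $J\le j\le k-M$, and $1$ otherwise. For $j$ in this range and $j<i\le j+M$, we have $t_j\ge J$ and $t_i-t_j\le(i-j)h=o(J)$. Thus $e_i/e_j\to1$ uniformly, and (16) gives

$$\frac{S_j}{\omega(e_j)}\ge(1-o(1))\frac{H_M}h\to\frac1{1-s}.$$

So this is an upper sequence for large $k$, with $t_k\sim(1-s)k\log k$. Apply Propositions 3.1 and 3.2, and let $s\to0$.

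(ii) The first formula is (4). For the second, take $t_j=jh$ with $h=(1+s)\log\kappa$, and let $q=\exp(-h/(2\kappa))$. Then $P_j/\omega(e_j)\to0$ and

$$\frac{S_j}{\omega(e_j)}\le\frac1h\sum_{l\ge1}\frac{q^l}l=-\frac{\log(1-q)}h\to\frac1{1+s}.$$

This is a lower sequence for large $\kappa$.

For an upper sequence, take $t_0=0$ and $M=\lceil\kappa/(\log\kappa)^2\rceil$. Use increments $h=(1-s)\log\kappa$ for $j\le k-M$, and unit increments afterwards. As before, $e_i/e_j\to1$ for $j<i\le j+M$, and $H_M/h\to1/(1-s)$. Since $t_k\sim kh$ uniformly in $k\ge\kappa$, the result follows. □

**Remark 3.1.**

(i) Suppose only that $\|x-\hat x\|_{A(x)}\le D$ on $\operatorname{dom}R$. Lemma 3.1 with $c=1$ shows that one VMFB step gives $\Delta\le D^2/2$. After rescaling, Corollary 3.1 applies with $\alpha=0$ and any $\kappa>2$. Letting $\kappa\to2$, the minimax errors are asymptotic to $2D^2/k$ and $2D^2/(k\log k)$.

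(ii) In the problems of Proposition 3.2, $F$ is semi-algebraic and $R$ is the indicator function of a polytope. They therefore belong to the setting of [1].

(iii) For a fixed metric, exactly optimal methods and matching lower bounds are known; see [17, 18, 19, 20]. Theorem 3.1 is a counterpart of these results for MM metrics.

(iv) The functions $\Psi_i$ are estimate functions in the sense of [14], with quadratic terms centered at the iterates as in [21]. Using the $h_j$ as predictions of the next gradient comes from optimistic online learning [22, 23]. Choosing the query so that one aggregated inequality holds follows [24]. The additional ingredient here is the coupling of each gradient with all earlier metrics in (7), with weights taken from the same program that produces the difficult problems.

(v) The lower bounds are worst-case statements in high dimension. They do not exclude acceleration for particular families of majorants, or when $k$ is large compared with $N$.

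## 4 Application to box constraints and diagonal metrics

### 4.1 Optimization problem

The metrics of Section 3.2 are not diagonal, and their condition number is very large. The imaging application of [1] instead uses a box constraint and diagonal metrics obtained from Jensen's inequality. We now show that the obstruction is already present with these features.

Given $D,\overline D>0$, consider the problems that satisfy Assumptions 2.1 and 2.2(all), have $R=\iota_C$ with $C=[-1,1]^N$, have diagonal matrices $A(x)$, and satisfy

$$\big(\forall(x,y,z)\in C^3\big)\qquad\|y-z\|_{A(x)}\le D,\qquad\sqrt{\overline\nu}\,\|y-z\|\le\overline D. \tag{18}$$

The parameter $D$ governs the MM bounds, while $\overline D$ governs the accelerated bounds in the fixed metric $\overline\nu\,\mathrm I_N$. Let $E_k(D,\overline D)$ be the minimax error of $k$-step methods over this class, with $D$ and $\overline D$ known and $N$ unrestricted.

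### 4.2 Construction of the majorant

Let $K\subset\mathbb R^2$ be the intersection of the closed unit disks centered at $o_1=(0,1)$ and $o_2=(-4/5,-3/5)$. Define

$$\psi(v)=\max_{w\in K}\Big(w^\top v-\frac12\|w\|^2\Big),\qquad v=(U,T)\in\mathbb R^2.$$

This function is convex and differentiable, and its gradient is the projection onto $K$.

**Lemma 4.1.**

(i) *$\psi$ is nonnegative and nondecreasing in $T$. It vanishes when $U\ge0$ and $T\le3U/4$. Moreover, $5\psi(U,T)\ge2T-4U-2$.*

(ii) *For all $v,h\in\mathbb R^2$,*

$$\psi(v+h)\le\psi(v)+h^\top\nabla\psi(v)+\frac{\|h\|^2}{2\max\{1,\|v\|\}}.$$

*Proof.* (i) The set $K$ contains $0$ and $o_1+o_2=(-4/5,2/5)$, which gives the two lower bounds. Every $w\in K$ satisfies $\|w\|^2\le2w^\top o_l$ for $l=1,2$. Hence $\psi$ is nondecreasing in $T$, and it vanishes on the cone generated by $-o_1$ and $-o_2$.

(ii) Adding the last two inequalities gives $\|w\|\le\|o_1+o_2\|<1$ on $K$. Let $w=\nabla\psi(v)$. Then $v-w=\sum_l\mu_l(w-o_l)$, where $\mu_l\ge0$, and $\mu_l=0$ unless $\|w-o_l\|=1$. In particular, $\mu_1+\mu_2\ge\|v-w\|$.

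Let $w'=w+u\in K$. If $\|w-o_l\|=1$, then $(w-o_l)^\top u\le-\|u\|^2/2$. Therefore $(v-w)^\top u\le-\|v-w\|\,\|u\|^2/2$, and

$$w'^\top(v+h)-\tfrac12\|w'\|^2\le\psi(v)+w^\top h+u^\top h-\tfrac12(1+\|v-w\|)\|u\|^2.$$

Maximize over $u$, and use $1+\|v-w\|\ge\max\{1,\|v\|\}$. □

Set $\bar k=k+1$, $n=3200\,\bar k^4$ and $N=\bar kn$. Split $x$ into blocks $x^{(0)},\dots,x^{(k)}\in\mathbb R^n$. Draw $\sigma_0,\dots,\sigma_k$ independently and uniformly in $\{-1,1\}^n$, and define

$$U_i(x)=1+\frac{40\bar k}n\,\sigma_i^\top x^{(i)},$$

$$\Gamma(x,T)=-T+5\sum_{i=0}^k\psi(U_i(x),T-10i),\qquad F(x)=\min_{T\in\mathbb R}\Gamma(x,T).$$

By Lemma 4.1(i), $\Gamma(x,\cdot)$ is coercive, so $F$ is finite and convex. Let $T(x)$ be the least minimizer. Let $A(x)$ be the diagonal matrix whose entries in block $i$ are

$$\frac{8000\,\bar k^2}n\,\beta_i(x),\qquad\beta_i(x)=\max\Big\{\frac1{\bar k},\ \frac1{\max\{1,|T(x)-10i|\}}\Big\}.$$

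**Lemma 4.2.** *This problem satisfies Assumptions 2.1 and 2.2(all), with $\overline\nu/\underline\nu\le\bar k$. It satisfies (18) with $D^2=10^5\bar k^2H_{\bar k}$ and $\overline D^2=10^5\bar k^3$.*

*Proof.* Use $F(y)\le\Gamma(y,T(x))$, Lemma 4.1(ii), and Jensen's inequality in the form

$$(U_i(y)-U_i(x))^2\le\frac{1600\,\bar k^2}n\|y^{(i)}-x^{(i)}\|^2.$$

This gives, for all $x$ and $y$,

$$F(y)\le F(x)+(y-x)^\top\nabla_x\Gamma(x,T(x))+\tfrac12\|y-x\|_{A(x)}^2.$$

Since $F$ is convex and $A$ is bounded, $F$ is differentiable. Its gradient is $\nabla_x\Gamma(x,T(x))$ and is Lipschitz.

We have $1/\bar k\le\beta_i\le1$, so we may take $\overline\nu=8000\,\bar k^2/n$ and $\underline\nu=\overline\nu/\bar k$. On each side of $T(x)$, the successive distances to the points $10i$ are at least $0,10,20,\dots$. Hence

$$\sum_i\beta_i\le3+H_{\bar k}/5\le3H_{\bar k}.$$

The two squared diameters of $C$ in (18) are therefore $4\operatorname{tr}A(x)\le96000\,\bar k^2H_{\bar k}$ and $4N\overline\nu=32000\,\bar k^3$. □

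### 4.3 Complexity bound

**Theorem 4.1.** *There is an absolute constant $c$ such that, for all $k\ge1$ and $D,\overline D>0$,*

$$10^{-4}\mu_k\le E_k(D,\overline D)\le c\,\mu_k,\qquad\mu_k=\min\Big\{\frac{D^2}{(k+1)H_{k+1}},\ \frac{\overline D^2}{(k+1)^2}\Big\}.$$

*The lower bound already holds for $N=3200(k+1)^5$ and $\overline\nu/\underline\nu\le k+1$.*

*Proof.* One VMFB step followed by Algorithm (6) gives the first upper bound, by Remark 3.1(i). The accelerated method of [4] in the metric $\overline\nu\,\mathrm I_N$ queries only points of $C$ and has error $O(\overline D^2/k^2)$. This gives the second upper bound.

For the lower bound, use the problem of Section 4.2. Say that $x$ exposes $i$ if $U_i(x)\notin[0,2]$. For fixed $x\in C$, Chebyshev's inequality bounds the probability of this event by $1600\,\bar k^2/n=1/(2\bar k^2)$.

Suppose that $x$ exposes none of $j,\dots,k$. Let $\Gamma_j\le\Gamma$ be obtained from $\Gamma$ by deleting the terms with $i>j$. For $T>10j+10$, Lemma 4.1(i) gives

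$$\Gamma_j(x,T)-\Gamma_j(x,10j)\ge-(T-10j)+2(T-10j)-10>0.$$

For $T\le10j+10$, the deleted terms vanish. So do their gradients, since $\psi\ge0$.

Consequently, $\Gamma(x,\cdot)$ and $\Gamma_j(x,\cdot)$ have the same minimizers, and $T(x)\le10j+10$. It follows that $F(x)$, $\nabla F(x)$ and $A(x)$ are determined by $x,j,\sigma_0,\dots,\sigma_j$, and that $F(x)\ge-10(j+1)$.

By Lemma 3.3, the output of any $k$-step method has value at least $-10\bar k$ with probability at least $1/2$. At the point $x=(\sigma_0,\dots,\sigma_k)\in C$, all the $U_i$ equal $1+40\bar k$, so

$$F(x)\le\Gamma(x,30\bar k)=-30\bar k.$$

The expected error is thus at least $10\bar k$. Finally, multiply $F$ and $A$ by

$$10^{-5}\min\big\{D^2/(\bar k^2H_{\bar k}),\ \overline D^2/\bar k^3\big\},$$

so that (18) holds by Lemma 4.2. The expected error becomes at least $10^{-4}\mu_k$. □

On this class, it is therefore optimal, up to a constant, to choose between Algorithm (6) and a fixed-metric accelerated method. No method improves on the better of the classical bounds $D^2/k$ and $\overline D^2/k^2$ by more than a factor of order $\log k$.

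## References

[1] Chouzenoux, E., Pesquet, J.-C., Repetti, A.: Variable metric forward-backward algorithm for minimizing the sum of a differentiable function and a convex function. J. Optim. Theory Appl. **162**, 107–132 (2014)

[2] Combettes, P.L., Vũ, B.C.: Variable metric forward-backward splitting with applications to monotone inclusions in duality. Optimization **63**, 1289–1318 (2014)

[3] Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)

[4] Auslender, A., Teboulle, M.: Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim. **16**, 697–725 (2006)

[5] Roulet, V., d'Aspremont, A.: Sharpness, restart, and acceleration. SIAM J. Optim. **30**, 262–289 (2020)

[6] Bonettini, S., Porta, F., Ruggiero, V.: A variable metric forward-backward method with extrapolation. SIAM J. Sci. Comput. **38**, A2558–A2584 (2016)

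[7] Mairal, J.: Optimization with first-order surrogate functions. In: Proc. ICML (2013)

[8] Chouzenoux, E., Idier, J., Moussaoui, S.: A majorize-minimize strategy for subspace optimization applied to image restoration. IEEE Trans. Image Process. **20**, 1517–1528 (2011)

[9] Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity **31**, 1–14 (2015)

[10] Dragomir, R.-A., Taylor, A.B., d'Aspremont, A., Bolte, J.: Optimal complexity and certification of Bregman first-order methods. Math. Program. **194**, 41–83 (2022)

[11] Aguirre, J.M., Ostrovskii, D.M.: Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476 (2026)

[12] Goujaud, B., Taylor, A., Dieuleveut, A.: Optimal first-order methods for convex functions with a quadratic upper bound. arXiv:2205.15033 (2022)

[13] Allain, M., Idier, J., Goussard, Y.: On global and local convergence of half-quadratic algorithms. IEEE Trans. Image Process. **15**, 1130–1142 (2006)

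[14] Nesterov, Y.: Gradient methods for minimizing composite functions. Math. Program. **140**, 125–161 (2013)

[15] Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Proc. NIPS (2016)

[16] Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)

[17] Kim, D., Fessler, J.A.: Optimized first-order methods for smooth convex minimization. Math. Program. **159**, 81–107 (2016)

[18] Drori, Y.: The exact information-based complexity of smooth convex minimization. J. Complexity **39**, 1–16 (2017)

[19] Jang, U., Das Gupta, S., Ryu, E.K.: Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704 (2023)

[20] Drori, Y.: Exact oracle complexity for function-value suboptimality under weighted initial conditions. arXiv:2609.33360 (2026)

[21] McMahan, H.B., Streeter, M.: Adaptive bound optimization for online convex optimization. In: Proc. COLT (2010)

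[22] Rakhlin, A., Sridharan, K.: Online learning with predictable sequences. In: Proc. COLT (2013)

[23] Joulani, P., Raj, A., György, A., Szepesvári, C.: A simpler approach to accelerated optimization: iterative averaging meets optimism. In: Proc. ICML (2020)

[24] Drori, Y., Taylor, A.B.: Efficient first-order methods for convex minimization: a constructive approach. Math. Program. **184**, 183–220 (2020)
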